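\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Dist}{\operatorname{Dist}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Optimal Average-Case Complexity of a Relaxed Augmented Lagrangian Method with Applications to Linear Programming and Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
We study the speed of the double-penalty relaxed augmented Lagrangian method when the constraint matrix is Gaussian. For Todd's random linear program with $n$ variables and proportionally many constraints, the distance to the solution is shown to be bounded by the square root of the KKT residual, with a constant independent of $n$. As a result, the method with anchoring and restarts attains residual $O(1/k^2)$ and distance $O(1/k)$ within $k$ iterations, uniformly in $n$. It finds the optimal basis in $O(n)$ iterations, whereas the previous bound for a restarted primal-dual method was $\widetilde O(n^{2.5})$. For $k$ up to order $\sqrt n$, we prove that no algorithm using $k$ matrix-vector products improves either rate. The analysis is then extended to the hard-margin support vector machine with Gaussian data, on which the original method has a dimension-free linear rate up to the separability threshold.

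\section{Introduction}
Bai, Jia and Peng \cite{BJP} proposed a double-penalty relaxed Augmented Lagrangian Method (abbreviated by P-rALM) for the convex problem
\begin{equation}\label{prob}
\min\big\{\theta(\m{x})\mid A\m{x}=b~(\textrm{or}\geq b),~\m{x}\in\C{X}\big\},\qquad A\in\R^{m\times n}.
\end{equation}
With the proximal matrix $Q=\tau\m{I}-rA\tr A\succ\m{0}$, it maps $\m{w}=(\m{x};\lambda)$ to $\widetilde{\m{w}}=(\widetilde{\m{x}};\widetilde\lambda)$ by
\begin{equation}\label{step}
\left\{\begin{array}{l}
\widetilde{\m{x}}=\arg\min\limits_{\m{y}\in\C{X}}\ \theta(\m{y})+\frac{\tau}{2}\big\|\m{y}-\m{x}-\frac1\tau A\tr\lambda\big\|^2,\\[2mm]
\widetilde\lambda=\C{P}_\Lambda\big(\lambda-r[A(2\widetilde{\m{x}}-\m{x})-b]\big),
\end{array}\right.
\end{equation}
and sets $\m{w}^{k+1}=\m{w}^k+\gamma(\widetilde{\m{w}}^k-\m{w}^k)$ with $\gamma\in(0,2)$. Here $\C{P}_\Lambda$ projects onto $\Lambda=\R^m$ (or $\R^m_+$). This form of P-rALM is a relaxed Primal-Dual Hybrid Gradient method (PDHG, \cite{CP,HY}). In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|\m{w}\|_H^2=\langle\m{w},H\m{w}\rangle$, and $\dagger$ marks the pseudo-inverse.

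Two kinds of pointwise rates are proved in \cite{BJP}. The residual is always $O(1/\sqrt k)$, and the convergence is linear under strong convexity and a rank condition, or under an error bound with an unspecified constant. Neither says how many iterations a large typical instance needs. The first does not control the distance to the solution, and the error bound constant of a Linear Program (LP) can be exponentially large. Later results on restarts and identification \cite{AHLL,DILY,LY,XF} also depend on instance-specific condition numbers. In the worst case, no first-order method has a residual better than $O(1/k)$ in high dimension, even for linear equations \cite{Nem}. Sharp average-case rates are known for quadratics and bilinear games \cite{DPS,PS}, where the iteration is linear.

The work closest to ours is by Xiong \cite{Xiong}. For Todd's Gaussian LP \cite{Todd}, he showed that PDHG with averaging and restarts finds the optimal basis in $\widetilde O(n^{2.5})$ iterations, and then needs $O(\sqrt{mn}\log(1/\epsilon))$ more to reach accuracy $\epsilon$. We consider the same type of instance, namely
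\begin{equation}\label{LP}
\min\big\{c\tr\m{x}\mid A\m{x}=b,~\m{x}\in\R^n_+\big\}
\end{equation}
under the following model.
\begin{itemize}
\item[(M)] We have $an\le m\le(1-a)n$ for a fixed $a>0$. The entries of $A$ are $N(0,1/n)$. The indices are split into $\C{B}$ and $\C{N}$ with $|\C{B}|=m$. The entries of $\m{x}^*_{\C{B}}$ and $\m{s}^*_{\C{N}}$ are $|N(0,1)|$, those of $\lambda^*$ are $N(0,1)$, and all these variables are independent. Finally, $\m{x}^*_{\C{N}}=\m{0}$, $\m{s}^*_{\C{B}}=\m{0}$, $b=A\m{x}^*$ and $c=A\tr\lambda^*+\m{s}^*$.
\end{itemize}
Almost surely, $\m{w}^*=(\m{x}^*;\lambda^*)$ is the unique primal-dual solution and $\C{B}$ is the optimal basis. The norms of $\m{w}^*,b,c$ are of order $\sqrt n$. So for $\m{x}\ge\m{0}$ we measure the relative errors by
\[
\Dist(\m{w})=\frac{\|\m{w}-\m{w}^*\|}{\sqrt n},\qquad
\Res(\m{w})=\min_{\m{s}\ge\m{0},\ \m{s}\tr\m{x}=0}\frac{\|A\m{x}-b\|+\|c-A\tr\lambda-\m{s}\|}{\sqrt n}.
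\]

Besides P-rALM, we analyze its anchored and restarted version (abbreviated by \textbf{RP-rALM}) given below, where $H$ is the matrix in (\ref{H}). This scheme is not new: it is essentially the restarted Halpern PDHG of Lu and Yang \cite{LY}.
\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Initialize} $\m{w}^0=\m{0}$, $\bar e=+\infty$, and choose $\gamma\in(0,2]$;\\
\textbf{For} $k=0,1,2,\ldots$ \textbf{do}\\
\hspace*{.2in} compute $\widetilde{\m{w}}^k$ from $\m{w}^k$ by (\ref{step});\\
\hspace*{.2in} \textbf{if} $\|\m{w}^k-\widetilde{\m{w}}^k\|_H\le\bar e/2$, restart by setting $\m{z}=\m{w}^k$, $t=0$, $\bar e=\|\m{w}^k-\widetilde{\m{w}}^k\|_H$;\\
\hspace*{.2in} $\m{w}^{k+1}=\frac{t+1}{t+2}\big[\m{w}^k+\gamma(\widetilde{\m{w}}^k-\m{w}^k)\big]+\frac1{t+2}\m{z}$, \ $t\leftarrow t+1$;\\
\textbf{End for}}}
\end{center}
There are four main results. Each holds with probability as close to one as desired, and with constants independent of $n$.
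\begin{itemize}
\item Under (M), the error bound $\Dist=O(\min\{\sqrt{\Res},\,n\Res\})$ holds (Theorem \ref{thm-eb}). This is unexpected, because $\|A_{\C{B}}^{-1}\|$ is of order $n$. The small entries of $\m{x}^*_{\C{B}}$ and $\m{s}^*_{\C{N}}$, which enter the earlier bounds as a source of ill-conditioning, turn out to help: their sign constraints block the nearly singular directions of $A_{\C{B}}$.
\item The error bound gives the following rates (Theorems \ref{thm-plain} and \ref{thm-restart}).
\begin{center}
\begin{tabular}{lccc}\hline
 & $\Res$ & $\Dist$ & Iterations to find $\C{B}$\\ \hline
P-rALM & $O(1/k)$ & $O(1/\sqrt k)$ & $O(n^2)$\\
RP-rALM & $O(1/k^2)$ & $O(1/k)$ & $O(n)$\\ \hline
\end{tabular}
\end{center}
\item On the Gaussian hard-margin Support Vector Machine (SVM) with $m$ samples in $\R^n$, P-rALM has a dimension-free linear rate for every fixed ratio $m/n<2$ (Theorem \ref{thm-svm}).
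\item Under (M), every randomized algorithm that uses $k\le\sqrt m$ products with $A$ or $A\tr$ has $\Res=\Omega(1/k^2)$ and $\Dist=\Omega(1/k)$ (Theorem \ref{thm-low}). So for large $n$, the average-case complexity of reaching residual $\epsilon$ is $\Theta(\epsilon^{-1/2})$, and RP-rALM attains it.
\end{itemize}

Section \ref{Sec2} proves the error bound and the convergence rates. Section \ref{Sec3} treats the SVM, and Section \ref{Sec4} proves the lower bound.

\section{Convergence analysis on random linear programs}\label{Sec2}
We fix $r>0$, $\tau>4r$ and $\gamma$ independently of $n$, and start from $\m{w}^0=\m{0}$. The letter $C$ denotes constants depending only on $(a,r,\tau,\gamma)$. The letter $K$ denotes constants that may also depend on a failure probability $\delta\in(0,1)$. Both may change from line to line, and we assume $n\ge K$.

\subsection{Variational characterization}
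We begin with the known facts on Gaussian matrices that will be used. For a subset $T$ of the unit ball, put $\omega(T)=\E\sup_{v\in T}\langle g,v\rangle$, where $g$ is standard Gaussian.

\begin{lemma}\label{lem-gauss}
Let $\Gamma\in\R^{p\times q}$ have independent $N(0,1)$ entries, let $T$ be a subset of the unit ball of $\R^q$, and let $M$ be a fixed matrix. For $u>0$, each of (i)--(iii) holds with probability at least $1-2e^{-u^2/2}$.
\begin{itemize}
\item[(i)] {\rm(Gordon \cite{Gordon})} $\|\Gamma v\|\ge\sqrt{p-1}-\omega(T)-u$ for all unit vectors $v\in T$.
\item[(ii)] {\rm(Chevet, see \cite[Section 8.7]{Ver})} $\|M\Gamma v\|\le C\big[\|M\|_F+\|M\|(\omega(T)+u)\big]$ for all $v\in T$.
\item[(iii)] {\rm(\cite[Section 7.3]{Ver})} The singular values of $\Gamma$ lie in $[\,|\sqrt p-\sqrt q|-u,\ \sqrt p+\sqrt q+u\,]$.
\item[(iv)] {\rm(\cite[Proposition 10.4]{HMT})} If $q\ge2$ and $h=p-q\ge4$, then $\|\Gamma^\dagger\|\le C\sqrt p/h$ and $\|\Gamma^\dagger\|_F\le C\sqrt{p/h}$ with probability at least $1-Ce^{-h}$.
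\end{itemize}
\end{lemma}

By (iii), with probability at least $1-Ce^{-n/C}$,
\begin{equation}\label{good}
\|A\|\le2,\qquad AA\tr\succeq\m{I}/C,\qquad\|\m{w}^*\|\le C\sqrt n.
\end{equation}
We work on this event. Since $\tau>4r$, the eigenvalues of
\begin{equation}\label{H}
H=\left[\begin{array}{cc}\tau\m{I}&A\tr\\A&\frac1r\m{I}\end{array}\right]
\end{equation}
then lie in $[1/C,C]$. Define
\[
D(\m{w})=\|\m{w}-\m{w}^*\|_H/\sqrt n,\qquad e(\m{w})=\|\m{w}-\widetilde{\m{w}}\|_H/\sqrt n,\qquad R(\m{w})=\m{w}+\gamma(\widetilde{\m{w}}-\m{w}).
\]
The next lemma restates the contraction analysis of \cite{BJP,HY}.

\begin{lemma}\label{lem-vi}
For $\gamma\in(0,2]$, the map $R$ is nonexpansive in $\|\cdot\|_H$, and every $\m{w}$ satisfies
\begin{equation}\label{fejer}
\Res(\widetilde{\m{w}})\le Ce(\m{w}),\quad D(\widetilde{\m{w}})^2+e(\m{w})^2\le D(\m{w})^2,\quad D(R(\m{w}))^2\le D(\m{w})^2-\gamma(2-\gamma)e(\m{w})^2.
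\end{equation}
\end{lemma}
Proof. The optimality conditions of (\ref{step}) say that
\[
H(\m{w}-\widetilde{\m{w}})=\big(c-A\tr\widetilde\lambda-\m{s};\ A\widetilde{\m{x}}-b\big)\quad\textrm{for some }\m{s}\ge\m{0}\textrm{ with }\m{s}\tr\widetilde{\m{x}}=0.
\]
This gives the first inequality. The right-hand side is a value of the monotone KKT operator at $\widetilde{\m{w}}$. Hence $\m{w}\mapsto\widetilde{\m{w}}$ is firmly nonexpansive in $\|\cdot\|_H$ and fixes $\m{w}^*$, which gives the other claims. $\hfill\blacksquare$

\subsection{A dimension-free error bound}
The subspace $\C{E}=\ker A$ is uniformly distributed, has codimension $|\C{B}|$, and is independent of $(\m{x}^*,\m{s}^*)$. For $\m{x}\ge\m{0}$, put
\[
\alpha(\m{x})=\dist(\m{x}-\m{x}^*,\C{E}),\qquad\beta(\m{x})=\langle\m{s}^*,\m{x}\rangle\ge0.
\]
The next two lemmas involve only $(\m{x}^*,\m{s}^*,\C{B},\C{E})$. They therefore also apply to the dual data $(\m{s}^*,\m{x}^*,\C{N},\C{E}^\perp)$, whose law has the same form with $m$ replaced by $n-m$.

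The first lemma is the key step. Its proof eliminates all basic variables except the $h$ smallest. This leaves a Gaussian system with $h$ rows, which is well conditioned on the relevant cone.

\begin{lemma}\label{lem-scale}
Let $1\le h\le m/2$ be an integer. With probability at least $1-Ce^{-h/C}$,
\begin{equation}\label{scale}
\|\m{x}-\m{x}^*\|\le C\Big[\frac{h}{\sqrt n}+\frac nh\,\alpha(\m{x})+\frac{n^{3/2}}{h^2}\,\beta(\m{x})\Big],\quad\forall\m{x}\ge\m{0}.
\end{equation}
\end{lemma}
Proof. We may assume that $h$ exceeds a large constant. Each event used below fails with probability at most $Ce^{-h/C}$. Write $\C{E}=\ker G$, where $G$ is standard Gaussian and $\|G\|\le3\sqrt n$. Let $J\subset\C{B}$ index the $h$ smallest entries of $\m{x}^*_{\C{B}}$, and put $F=\C{B}\setminus J$ and $I=J\cup\C{N}$.

The $(3h/2m)$-quantile of $|N(0,1)|$ is at most $Ch/n$. By Chernoff's inequality, at least $h$ entries of $\m{x}^*_{\C{B}}$ lie below it, so
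\begin{equation}\label{small}
\|\m{x}^*_I\|\le Ch^{3/2}/n.
\end{equation}
Next, let $t=4n/h$ and $\psi(s)=\E(g-ts)_+^2$ for $g\sim N(0,1)$. The variables $\psi(s_j^*)$, $j\in\C{N}$, are independent and lie in $[0,1/2]$. Their means are at most
\[
\sqrt{2/\pi}\int_0^\infty\psi(s)\,ds=\sqrt{2/\pi}\,\frac{\E g_+^3}{3t}\le\frac1{4t}=\frac{h}{16n}.
\]
So Chernoff's inequality gives $\sum_{j\in\C{N}}\psi(s^*_j)\le h/8$.

Now condition on $(\m{x}^*,\m{s}^*)$. For $v\in\R^I_+$ define
\[
[v]=\max\big\{\|v\|,\ 20t\langle\m{s}^*_I,v\rangle/\sqrt h\big\},\qquad T=\{v\in\R^I_+\mid[v]\le1\}.
\]
We bound $\omega(T)$ by the shifting argument used in sparse recovery \cite{CRPW}. For $v\in T$ and $g\in\R^I$,
\[
\langle g,v\rangle=\langle g-t\m{s}^*_I,v\rangle+t\langle\m{s}^*_I,v\rangle\le\|(g-t\m{s}^*_I)_+\|+\sqrt h/20.
\]
Since $\m{s}^*_J=\m{0}$ and $\psi(0)=1/2$, we get $\omega(T)\le\sqrt{h/2+h/8}+\sqrt h/20\le0.85\sqrt h$.

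Condition also on $G_F\in\R^{m\times(m-h)}$. By Lemma \ref{lem-gauss}(iv), $\|G_F^\dagger\|\le C\sqrt n/h$ and $\|G_F^\dagger\|_F\le C\sqrt{n/h}$. Let $\Pi\in\R^{h\times m}$ have orthonormal rows with $\Pi G_F=\m{0}$. Then $\Pi G_I$ is standard Gaussian with $h$ rows. Lemma \ref{lem-gauss}(i) with $u=0.04\sqrt h$ gives $\|\Pi G_Iv\|\ge\sqrt h/10$ for all unit vectors $v\in T$. Considering which term attains the maximum in $[v]$, we obtain
\begin{equation}\label{lower}
[v]\le\frac{10}{\sqrt h}\|\Pi G_Iv\|+\frac{20t}{\sqrt h}\langle\m{s}^*_I,v\rangle,\quad\forall v\in\R^I_+.
\end{equation}
Lemma \ref{lem-gauss}(ii) with $M=\Pi$ and with $M=G_F^\dagger$ gives
\begin{equation}\label{upper}
\|\Pi G_Iv\|\le C\sqrt h\,[v],\qquad\|G_F^\dagger G_Iv\|\le C\sqrt{n/h}\,[v],\quad\forall v\in\R^I_+.
\end{equation}

Finally, let $\m{x}\ge\m{0}$ and $\m{d}=\m{x}-\m{x}^*$, so that
\begin{equation}\label{split}
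G\m{d}=G_F\m{d}_F+G_I\m{x}_I-G_I\m{x}^*_I.
\end{equation}
Both $\m{x}_I$ and $\m{x}^*_I$ are nonnegative, and $[\m{x}^*_I]=\|\m{x}^*_I\|$. Multiply (\ref{split}) by $\Pi$ and use (\ref{small})--(\ref{upper}) to have
\[
\|\m{d}_I\|\le[\m{x}_I]+[\m{x}^*_I]\le C\Big[\frac{h^{3/2}}n+\frac{\|G\m{d}\|}{\sqrt h}+\frac n{h^{3/2}}\beta(\m{x})\Big].
\]
Multiply (\ref{split}) by $G_F^\dagger$ and use (\ref{upper}) to have
\[
\|\m{d}_F\|\le C\frac{\sqrt n}h\|G\m{d}\|+C\sqrt{\frac nh}\,\big([\m{x}_I]+[\m{x}^*_I]\big).
\]
These two estimates and $\|G\m{d}\|\le3\sqrt n\,\alpha(\m{x})$ give (\ref{scale}). $\hfill\blacksquare$

\medskip
The second lemma covers the finest scale, at which all basic variables are eliminated.

\begin{lemma}\label{lem-fine}
With probability at least $1-\delta$, every $\m{x}\ge\m{0}$ satisfies
\begin{equation}\label{fine}
\|\m{x}-\m{x}^*\|\le K\big[n\alpha(\m{x})+n^{3/2}\beta(\m{x})\big],\qquad
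\max_{j\in\C{B}}\frac{|x_j-x_j^*|}{x_j^*}\le K\big[n^{3/2}\alpha(\m{x})+n^2\beta(\m{x})\big].
\end{equation}
\end{lemma}
Proof. Let $W=G_{\C{B}}^{-1}G_{\C{N}}$, $X=\operatorname{diag}(\m{x}^*_{\C{B}})$ and $S=\operatorname{diag}(\m{s}^*_{\C{N}})$. Each bound below holds with probability arbitrarily close to one when $K$ is large.

Let $\xi\sim N(\m{0},\m{I})$ be independent of $G$. The norm of a column of $G_{\C{B}}^{-1}$ is the reciprocal of the distance from one row of $G_{\C{B}}$ to the span of the others. By rotation invariance, $\|G_{\C{B}}^{-1}\xi\|$ therefore has the law of $\|\xi\|/|g|$, with an independent $g\sim N(0,1)$. Given $G$, the Paley--Zygmund inequality shows that $\|G_{\C{B}}^{-1}\xi\|\ge\|G_{\C{B}}^{-1}\|_F/2$ with probability at least $3/16$. Hence $\mathbb{P}(\|G_{\C{B}}^{-1}\|_F>K\sqrt n)\le C/K$. Markov's inequality with respect to $G_{\C{N}}$ then gives $\|W\|_F\le Kn$.

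For $\eta>0$, all diagonal entries of $X$ and $S$ exceed $\eta/n$ with probability at least $1-\eta$. On this event, the sum of their inverse squares has expectation at most $n^2/\eta$. Thus $\|X^{-1}\|_F+\|S^{-1}\|_F\le Kn$.

The law of $W$ is invariant under row and column permutations, so the conditional mean of $W_{ij}^2$ given $(\|W\|_F,X,S)$ is $\|W\|_F^2/(m(n-m))\le K$. Markov's inequality yields
\[
\|X^{-1}W\|_F+\|WS^{-1}\|_F\le Kn^{3/2},\qquad\|X^{-1}WS^{-1}\|_F\le Kn^2.
\]
Let $\zeta$ be the projection of $\m{x}-\m{x}^*$ onto $\C{E}^\perp$, so $\|\zeta\|=\alpha(\m{x})$. Since $\m{x}-\m{x}^*-\zeta\in\ker G$,
\[
\m{x}_{\C{B}}-\m{x}^*_{\C{B}}=\zeta_{\C{B}}+W\zeta_{\C{N}}-(WS^{-1})S\m{x}_{\C{N}}.
\]
As $\|S\m{x}_{\C{N}}\|\le\beta(\m{x})$, both inequalities in (\ref{fine}) follow from the above bounds. $\hfill\blacksquare$

\begin{theorem}\label{thm-eb}
Under (M), with probability at least $1-\delta$, every $\m{w}=(\m{x};\lambda)$ with $\m{x}\ge\m{0}$ and $\Res(\m{w})\le1/C$ satisfies
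\begin{equation}\label{eb}
\Dist(\m{w})\le K\min\big\{\sqrt{\Res(\m{w})},\ n\Res(\m{w})\big\}.
\end{equation}
If moreover $\Res(\m{w})\le1/(Kn^2)$, then the support of $\m{x}$ is exactly $\C{B}$.
\end{theorem}
Proof. Choose $h_0=h_0(a,\delta)$ large. By a union bound, with probability at least $1-\delta$ we have (\ref{good}), (\ref{fine}), and (\ref{scale}) for all $h_0\le h\le an/2$, for both the primal and the dual data.

Let $\varrho=\Res(\m{w})$, let $\m{s}$ attain the minimum in its definition, and put $\Delta=(\|\m{x}-\m{x}^*\|+\|\m{s}-\m{s}^*\|)/\sqrt n$. By (\ref{good}) and the identity $c-A\tr\lambda-\m{s}=\m{s}^*-\m{s}-A\tr(\lambda-\lambda^*)$,
\begin{equation}\label{alpha}
\dist(\m{x}-\m{x}^*,\C{E})+\dist(\m{s}-\m{s}^*,\C{E}^\perp)\le C\sqrt n\,\varrho,\qquad\Dist(\m{w})\le C(\Delta+\varrho).
\end{equation}
Using complementarity, and splitting the inner product along $\C{E}$ and $\C{E}^\perp$, we get
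\begin{equation}\label{beta}
\langle\m{s}^*,\m{x}\rangle+\langle\m{x}^*,\m{s}\rangle=-\langle\m{x}-\m{x}^*,\m{s}-\m{s}^*\rangle\le Cn\varrho\Delta.
\end{equation}
Add the primal and dual forms of (\ref{scale}) and insert (\ref{alpha})--(\ref{beta}). With $\epsilon=h/n$, this gives
\[
\Delta\le C_1\big(\epsilon+\varrho/\epsilon+\varrho\Delta/\epsilon^2\big).
\]
Take $h=\max\{h_0,\lceil n\sqrt{2C_1\varrho}\,\rceil\}$, which is admissible when $\varrho\le1/C$. The last term is then at most $\Delta/2$, so
\begin{equation}\label{holder}
\Delta\le C\big(\sqrt\varrho+h_0/n\big).
\end{equation}

In the same way, (\ref{fine}) gives $\Delta\le K_1(n\varrho+n^2\varrho\Delta)$. If $n^2\varrho\le1/(2K_1)$, then $\Delta\le2K_1n\varrho\le K\sqrt\varrho$. Otherwise (\ref{holder}) gives $\Delta\le K\sqrt\varrho\le Kn\varrho$. Together with (\ref{alpha}), this proves (\ref{eb}).

Since $\Delta\le Kn\varrho$, the second inequality in (\ref{fine}) bounds the relative errors of all entries of $\m{x}_{\C{B}}$ and $\m{s}_{\C{N}}$ by $K[n^2\varrho+(n^2\varrho)^2]$. This is less than one when $n^2\varrho$ is small. Then $\m{x}_{\C{B}}>\m{0}$ and $\m{s}_{\C{N}}>\m{0}$, and complementarity forces $\m{x}_{\C{N}}=\m{0}$. $\hfill\blacksquare$

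\begin{remark}
The factor $n$ in (\ref{eb}) is sharp. Indeed, a small move from $\m{x}^*$ along the last right singular vector of $A_{\C{B}}$ gives $\Dist/\Res=\|A_{\C{B}}^{-1}\|$, which is of order $n$ \cite{Edel}. Note also that this section uses $\lambda^*$ only through $\|\lambda^*\|\le C\sqrt n$, so here $\lambda^*$ may depend on the other data.
\end{remark}

\subsection{Convergence rates}
On the event of Theorem \ref{thm-eb}, we claim that
\begin{equation}\label{key}
D(\m{w})\le K\min\big\{\sqrt{e(\m{w})},\ ne(\m{w})\big\}\quad\textrm{whenever }D(\m{w})\le D(\m{w}^0).
\end{equation}
To see this, note that $e(\m{w})\le D(\m{w})\le C$, so (\ref{key}) is trivial unless $e(\m{w})$ is below a small constant. In that case, use $D(\m{w})\le e(\m{w})+D(\widetilde{\m{w}})$ and apply (\ref{fejer}) and (\ref{eb}) to $\widetilde{\m{w}}$.

\begin{theorem}\label{thm-plain}
Let $\gamma\in(0,2)$. Under (M), with probability at least $1-\delta$, the iterates of P-rALM satisfy
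\[
\Dist(\widetilde{\m{w}}^k)\le\frac K{\sqrt k}\,e^{-k/(Kn^2)},\qquad\Res(\widetilde{\m{w}}^k)\le\frac Kk\,e^{-k/(Kn^2)},\quad\forall k\ge1,
\]
and $\widetilde{\m{x}}^k$ has support $\C{B}$ for all $k\ge Kn^2$.
\end{theorem}
Proof. Write $D_k=D(\m{w}^k)$ and $e_k=e(\m{w}^k)$. By (\ref{fejer}) and (\ref{key}),
\[
D_{k+1}^2\le D_k^2\big[1-(D_k^2+n^{-2})/K\big].
\]
Hence $D_{k+1}^{-2}\ge D_k^{-2}+1/K$, so $D_j^2\le K/j$ and $D_{2j}^2\le(K/j)e^{-j/(Kn^2)}$. The sequence $\{e_k\}$ is nonincreasing because $R$ is nonexpansive. Summing the last inequality of (\ref{fejer}) therefore gives $\gamma(2-\gamma)j\,e_{3j}^2\le D_{2j}^2$. Take $j=\lfloor k/3\rfloor$ (the cases $k<3$ are trivial), and conclude by (\ref{fejer}) and Theorem \ref{thm-eb}. $\hfill\blacksquare$

\medskip
For RP-rALM we use Lieder's theorem \cite{Lieder}: if $R$ is nonexpansive in a Hilbert space with a fixed point $\m{w}^*$, and $\m{z}^{t+1}=\frac{t+1}{t+2}R(\m{z}^t)+\frac1{t+2}\m{z}^0$, then $\|\m{z}^t-R(\m{z}^t)\|\le2\|\m{z}^0-\m{w}^*\|/(t+1)$. Restarting this iteration under a growth condition is standard \cite{LY,PR}. The new input is (\ref{key}).

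\begin{theorem}\label{thm-restart}
Let $\gamma\in(0,2]$. Under (M), the following holds with probability at least $1-\delta$. For every $\epsilon\in(0,1]$, RP-rALM produces a point with $\Res(\widetilde{\m{w}}^k)\le\epsilon$ and $\Dist(\widetilde{\m{w}}^k)\le\sqrt\epsilon$ within
\begin{equation}\label{count}
Kn\log\Big(1+\frac1{n\sqrt\epsilon}\Big)\le\frac K{\sqrt\epsilon}
\end{equation}
iterations. In particular, it produces a point $\widetilde{\m{x}}^k$ with support $\C{B}$ within $Kn$ iterations.
\end{theorem}
Proof. By induction, all iterates satisfy $D(\m{w}^k)\le D(\m{w}^0)$. After $t$ steps from an anchor $\m{z}$, Lieder's theorem gives $e(\m{w}^k)\le2D(\m{z})/(\gamma(t+1))$. By (\ref{key}), the next restart thus occurs within
\[
\frac{4D(\m{z})}{\gamma e(\m{z})}\le K\min\big\{e(\m{z})^{-1/2},n\big\}
\]
steps. Each restart at least halves $e(\m{z})$. Counting backwards, an anchor with $e(\m{z})\le\epsilon'$ is reached within
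\[
K\sum_{i\ge0}\min\big\{(2^i\epsilon')^{-1/2},n\big\}\le Kn\log\Big(1+\frac1{n\sqrt{\epsilon'}}\Big)
\]
iterations. Take $\epsilon'=\epsilon/K$ and use (\ref{fejer}) and (\ref{key}) to get (\ref{count}). The last claim follows from Theorem \ref{thm-eb} with $\epsilon=1/(Kn^2)$. $\hfill\blacksquare$

\section{Extension to the support vector machine}\label{Sec3}
The first experiment in \cite{BJP} is a hard-margin SVM with normally distributed data. We study its high-dimensional version, with random labels and a hyperplane through the origin. After the labels are absorbed into the rows of $A$, the problem reads
\begin{equation}\label{svm}
\min\big\{\tfrac12\|\m{x}\|^2\mid A\m{x}\ge\m{1},~\m{x}\in\R^n\big\},
\end{equation}
where $A\in\R^{m\times n}$ has independent $N(0,1/n)$ entries and $\m{1}$ is the vector of ones. For $m>n$, the row rank condition of \cite{BJP} fails. For a fixed ratio $m/n>2$, the problem is infeasible with probability tending to one \cite{Cover}, so the threshold $2$ below cannot be raised.

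\begin{theorem}\label{thm-svm}
Let $an\le m\le(2-a)n$, $\tau>6r$ and $\gamma\in(0,2)$. With probability at least $1-Ce^{-n/C}$, the problem (\ref{svm}) has a unique primal-dual solution $\m{w}^*$, and P-rALM with $\m{w}^0=\m{0}$ satisfies
\[
\|\m{w}^{k+1}-\m{w}^*\|_H\le(1-1/C)\,\|\m{w}^k-\m{w}^*\|_H,\quad\forall k\ge0.
\]
\end{theorem}
Proof. Each event below fails with probability at most $Ce^{-n/C}$, and $\asymp$ hides factors $C$.

\emph{Step 1: size of the solution.} Lemma \ref{lem-gauss}(iii) gives $\|A\|^2\le6$. The nonnegative part of the unit ball of $\R^m$ has width at most $\sqrt{m/2}$, so Lemma \ref{lem-gauss}(i) gives $\|A\tr v\|\ge\|v\|/C$ for all $v\ge\m{0}$. By Farkas' lemma, (\ref{svm}) is feasible. From $\m{x}^*=A\tr\lambda^*$, $\|\m{x}^*\|^2=\m{1}\tr\lambda^*$ and $\|A\m{x}^*\|\ge\sqrt m$, we get $\|\m{x}^*\|\asymp\|\lambda^*\|\asymp\sqrt n$.

\emph{Step 2: the support vectors.} Let $S$ be the support of $\lambda^*$ and $p=|S|$, and let $A_S$ consist of the corresponding rows. By general position, $\lambda^*$ is unique and $p\le n$. For a fixed set $S$, put $M=nA_SA_S\tr$. Up to a null event, $S$ is the support if and only if
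\begin{equation}\label{support}
\lambda^*_S:=nM^{-1}\m{1}>\m{0}\quad\textrm{and}\quad A_j\m{x}^*>1~~\forall j\notin S,\quad\textrm{where }\m{x}^*:=A_S\tr\lambda^*_S.
\end{equation}
Write $M$ in an orthonormal basis whose first vector is $\m{1}/\sqrt p$, and split off the first row and column. Put $y=M_{22}^{-1}M_{21}$ and $q=M_{11}-M_{21}\tr y$. Then
\begin{equation}\label{inverse}
M^{-1}=\operatorname{diag}(0,M_{22}^{-1})+\frac1q(1;-y)(1;-y)\tr,\qquad q=\frac{np}{\|\m{x}^*\|^2},\qquad1+\|y\|^2=\frac{p\|\lambda^*\|^2}{\|\m{x}^*\|^4}.
\end{equation}
Before conditioning on (\ref{support}), $q\sim\chi^2_{n-p+1}$ is independent of $(y,M_{22})$, the block $M_{22}$ is standard Wishart with $n$ degrees of freedom, and $y\sim N(\m{0},M_{22}^{-1})$ given $M_{22}$ \cite[Theorem 3.2.10]{Muir}. By Bayes' formula, $M_{22}$ given $(y,q)$ is Wishart with $n+1$ degrees of freedom and covariance $(\m{I}+yy\tr)^{-1}$.

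The first condition in (\ref{support}) involves only $y$. Given $A_S$, the second has probability $\mathbb{P}(N(0,1)>\sqrt{q/p})^{m-p}$, a nonincreasing function of $q$. Conditioning on (\ref{support}) therefore keeps the law of $M_{22}$ given $(y,q)$, and makes $q$ stochastically smaller.

Step 1 and (\ref{inverse}) give $q\ge p/C_2$ and $1+\|y\|^2\le Cp/n$. The chi-square tail bound gives $q\le2(n-p+1)+n/(4C_2)$. Considering $p\le n/2$ and $p>n/2$ separately, we get $h:=n-p\ge n/C$. Lemma \ref{lem-gauss}(iii) now yields $\|M_{22}^{-1}\|\le C(1+\|y\|^2)/n$. So $\|M^{-1}\|\le C/n$ by (\ref{inverse}), that is,
\begin{equation}\label{AS}
A_SA_S\tr\succeq\m{I}/C.
\end{equation}

\emph{Step 3: the other samples.} Let $\m{s}^*=A\m{x}^*-\m{1}$, and let $I$ be the complement of $S$. Given $S$ and $A_S$, the rows in $I$ are independent Gaussian vectors conditioned only on $A_j\m{x}^*>1$. Since $\|\m{x}^*\|\asymp\sqrt n$, their slacks $s_j^*$ have densities bounded by $C$. Let $\Pi\in\R^{h\times n}$ have orthonormal rows with $\Pi A_S\tr=\m{0}$. Then $\Pi\m{x}^*=\m{0}$, so $\sqrt n\,\Pi A_I\tr$ is standard Gaussian and independent of the slacks. The proof of (\ref{lower}), with $J=\emptyset$ and $t$ a large constant, gives
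\[
\|v\|\le C\|\Pi A_I\tr v\|+C\langle\m{s}^*_I,v\rangle/\sqrt n,\quad\forall v\in\R^I_+.
\]
Take $v=\lambda_I$, for which $\Pi A_I\tr v=\Pi A\tr(\lambda-\lambda^*)$. Bounding $\lambda_S-\lambda_S^*$ by (\ref{AS}), we obtain
\begin{equation}\label{dual}
\|\lambda-\lambda^*\|\le C\|A\tr(\lambda-\lambda^*)\|+C\langle\m{s}^*,\lambda\rangle/\sqrt n,\quad\forall\lambda\ge\m{0}.
\end{equation}

\emph{Step 4: the error bound.} Let $\lambda,\m{s}\ge\m{0}$ with $\m{s}\tr\lambda=0$. Put $\xi_1=\m{x}-A\tr\lambda$, $\xi_2=A\m{x}-\m{1}-\m{s}$, $\varrho=(\|\xi_1\|+\|\xi_2\|)/\sqrt n$ and $\Delta=\Dist(\m{w})$. A direct computation shows
\[
\|\m{x}-\m{x}^*\|^2+\langle\m{s}^*,\lambda\rangle+\langle\lambda^*,\m{s}\rangle=\langle\m{x}-\m{x}^*,\xi_1\rangle+\langle\lambda-\lambda^*,\xi_2\rangle\le n\varrho\Delta.
\]
Combine this with (\ref{dual}) and $A\tr(\lambda-\lambda^*)=\m{x}-\m{x}^*-\xi_1$ to have $\Delta\le C(\sqrt{\varrho\Delta}+\varrho+\varrho\Delta)$. Hence $\Delta\le C\varrho$ whenever $\varrho\le1/C$.

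Lemma \ref{lem-vi} holds for (\ref{svm}) by the same proof, with $\Res$ taken as the minimum of $\varrho$ over $\m{s}$. As in the proof of (\ref{key}), we get $D(\m{w})\le Ce(\m{w})$ whenever $D(\m{w})\le D(\m{w}^0)$. The last inequality of (\ref{fejer}) completes the proof. $\hfill\blacksquare$

\begin{remark}
Controlling the error through the smallest singular value on the nearly active set is an idea used for the LASSO by Bayati and Montanari \cite{BM}. They obtain that bound from message passing, while Step 2 obtains it from an exact conditional law.
\end{remark}

\section{Optimality of the convergence rate}\label{Sec4}
We return to the model (M). Consider any randomized algorithm that receives $b$ and $c$ and accesses $A$ through $k$ adaptively chosen products $Av$ or $A\tr u$. Its other computations are unrestricted. It outputs $\hat{\m{w}}=(\hat{\m{x}};\hat\lambda)$ with $\hat{\m{x}}\ge\m{0}$.

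Related lower bounds are known for least squares \cite{BHSW}, and for first-order estimation with $k$ fixed and $n\to\infty$ \cite{CMW}. We use Gaussian conditioning as in \cite{BHSW}, together with an integration by parts in the spirit of the van Trees inequality \cite{GL}.

\begin{theorem}\label{thm-low}
Under (M), for $1\le k\le\sqrt m$ and $t>0$, every such algorithm satisfies
\begin{equation}\label{low}
\mathbb{P}\big(\|\hat{\m{x}}-\m{x}^*\|\le t\sqrt n/k\big)\le Ct^2+Ce^{-\sqrt n/C}.
\end{equation}
Consequently, $\Dist(\hat{\m{w}})\ge1/(Kk)$ and $\Res(\hat{\m{w}})\ge1/(Kk^2)$ with probability at least $1-\delta$.
\end{theorem}
Proof. The last claim follows from (\ref{low}) and Theorem \ref{thm-eb}, so we only prove (\ref{low}).

\emph{Step 1: reduction to a linear system with a smooth prior.} Put $\ell=k+2$ and $\epsilon=1/(8\ell)$. Let $\chi(s)=\sin^2(\pi s/(2\epsilon))$ on $[0,\epsilon]$, with $\chi=0$ to the left and $\chi=1$ to the right. Independently call each $j\in\C{B}$ \emph{hidden} with probability $\chi(x_j^*)$. A basic index fails to be hidden with probability at most $\epsilon$. So the number $m'$ of hidden indices is at least $(1-2\epsilon)m$, except with probability $e^{-\sqrt n/C}$.

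Reveal $\C{B},\lambda^*,\m{s}^*$ and the hidden set to the algorithm, as well as all non-hidden entries of $\m{x}^*$ and columns of $A$. Condition on these data and on the random seed. The hidden part $x\in\R^{m'}$ of $\m{x}^*$ has density
\[
f(x)\propto\prod_j\chi(x_j)e^{-x_j^2/2},
\]
which is continuously differentiable. Let $\sigma=\nabla\log f(x)$. We have $(\chi')^2/\chi\le\pi^2/\epsilon^2$ on $(0,\epsilon)$, and each $x_j$ stochastically dominates $|N(0,1)|$. Hence
\begin{equation}\label{fisher}
\E\|\sigma\|^2\le Cm\ell,\qquad\E\|x\|^{-2}\le C/m.
\end{equation}

The hidden columns of $\sqrt nA$ form a standard Gaussian matrix $G\in\R^{m\times m'}$, independent of $x$. Knowing $b$ amounts to knowing $Gx$, and $c$ can be computed from one product with $G\tr$. We append one product of $G$ with the hidden part of $\hat{\m{x}}$. This gives an algorithm that sees $Gx$ and makes $\ell$ steps. A \emph{right step} computes $Gv$. A \emph{left step} computes $G\tr u$ and, free of charge, $G(G\tr u)$.

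Let $U$ and $V$ be the spans of the vectors multiplied so far by $G\tr$ and by $G$, so that $G\tr U\subseteq V$. We may assume that each new $u$ or $v$ is a unit vector orthogonal to $U$ or $V$, respectively. Since $\ell\le\sqrt m+2$, the number $d=\dim V^\perp\ge m'-\ell$ always satisfies
\begin{equation}\label{dim}
d-3\ge m/2,\qquad m/(d-3)\le1+C/\ell.
\end{equation}
At the end, $\|\hat{\m{x}}-\m{x}^*\|\ge\dist(x,V)$.

\emph{Step 2: two conditional laws.} The following facts hold after each step.
\begin{itemize}
\item[(F1)] Given $x$ and the transcript, $G$ maps $(V+\R x)^\perp$ into $U^\perp$ as a standard Gaussian matrix.
\item[(F2)] Given the transcript, $\C{P}_Vx$ and $\dist(x,V)$, the vector $x$ has density proportional to $f$ on the sphere determined by these data.
\end{itemize}
Fact (F1) is the usual conditioning of a Gaussian matrix on adaptively chosen products.

For (F2), suppose first that $x$ is standard Gaussian. We claim that the law of $(x,G)$ given the transcript is invariant under $(x,G)\mapsto(Ox,GO\tr)$ for every orthogonal $O$ that fixes $V$ pointwise. Indeed, the unconditional law and $Gx$ are invariant under all $O$, the vector $Gv$ is invariant when $Ov=v$, and $G\tr u$ is mapped to $OG\tr u$. Conditioning an invariant law on an equivariant statistic leaves it invariant under the stabilizer of the observed value, so the claim follows by induction. Thus $x$ is uniform on the sphere. Changing the prior to $f$ multiplies this law by a constant times $f(x)e^{\|x\|^2/2}$. Since $\|x\|$ is constant on the sphere, (F2) follows.

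\emph{Step 3: progress in one step.} Let $p$ be the unique vector in $V+\R x$ with $p\perp V$ and $\langle p,x\rangle=1$. Then $\|p\|=1/\dist(x,V)$. Put $z=Gp$, and mark the quantities after the step by a prime.

In a left step, let $g$ be the projection of $G\tr u$ onto $(V+\R x)^\perp$. By (F1), $g$ is standard Gaussian in dimension $d-1$. Moreover $Gg=\|g\|^2u+\|g\|\bar g$, where $\bar g$ is an independent standard Gaussian vector in $(U+\R u)^\perp$. The defining conditions of $p'$ give
\[
p'=p-\frac{\langle u,z\rangle}{\|g\|^2}\,g,\qquad z'=z-\langle u,z\rangle u-\frac{\langle u,z\rangle}{\|g\|}\,\bar g.
\]
Since $\E\|g\|^{-2}=1/(d-3)$, we have from (\ref{dim}) that
\begin{equation}\label{left}
\E\|p'\|^2\le\E\|p\|^2+\frac2m\E\|z\|^2,\qquad\E\|z'\|^2\le\Big(1+\frac C\ell\Big)\E\|z\|^2.
\end{equation}

In a right step, write $v=\sin\phi\cdot p/\|p\|+\cos\phi\cdot y$ with a unit vector $y\perp V+\R x$. By (F2), $|\phi|<\pi/2$ almost surely. With $\eta=\|p\|\tan\phi$, we have $p'=p-\eta y$ and $z'=z-\eta Gy$. So (F1) gives
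\begin{equation}\label{right}
\E\|p'\|^2=\E\|p\|^2+\E\eta^2,\qquad\E\|z'\|^2\le\E\|z\|^2+m\,\E\eta^2.
\end{equation}
To bound $\eta$, parametrize the sphere in (F2) by
\[
x=\C{P}_Vx+(\sin\phi\cdot v+\cos\phi\cdot\xi)/\|p\|,
\]
where $\xi\perp V+\R v$ is a unit vector. The surface measure has weight $\cos^{d-2}\phi$, and $\partial x/\partial\phi=y/\|p\|$. The $\phi$-derivative of $f(x)\sin\phi\cos^{d-3}\phi$ integrates to zero over $(-\pi/2,\pi/2)$. In terms of the conditional expectation $\E_0$ of (F2), this reads
\[
(d-3)\,\E_0\eta^2=\|p\|^2+\E_0\big[\eta\langle\sigma,y\rangle\big].
\]
Here $\E_0\eta^2$ is finite because $f$ is bounded and $d\ge4$. Young's inequality and (\ref{dim}) now give
\begin{equation}\label{eta}
\E\eta^2\le\frac4m\E\|p\|^2+\frac4{m^2}\E\langle\sigma,y\rangle^2.
\end{equation}

\emph{Step 4: summation.} Define $Y=\E\|p\|^2/\ell+\E\|z\|^2/m$. Initially $p=x/\|x\|^2$, so $Y\le C/m$ by (\ref{fisher}). Since $\ell/m\le C/\ell$, the estimates (\ref{left})--(\ref{eta}) show that
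\[
Y'\le\Big(1+\frac C\ell\Big)Y+\frac8{m^2}\E\langle\sigma,y\rangle^2,
\]
where the last term occurs only in right steps. Each $y$ lies in $V'+\R x$, so the vectors $y$ of different steps are orthonormal. By Bessel's inequality and (\ref{fisher}), these last terms sum to at most $C\ell/m$. After $\ell$ steps we therefore have $Y\le C\ell/m$, and hence
\[
\E\big[\dist(x,V)^{-2}\big]\le C\ell^2/m.
\]
Markov's inequality gives (\ref{low}). $\hfill\blacksquare$

\begin{remark}
If all basic indices are kept hidden, (F1) and (F2) still hold. They show that $x\notin V$ almost surely as long as $\dim V<m$. So an exact solution of (\ref{LP}) needs at least $m-2$ products. RP-rALM attains this order: it finds $\C{B}$ in $O(n)$ iterations, after which $m$ conjugate gradient steps on the normal equations give $\m{x}^*$ in exact arithmetic. For $\sqrt n\ll k\ll n$, Theorem \ref{thm-restart} remains valid, but we have not proved a matching lower bound.
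\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023).
\bibitem{BJP} J. Bai, L. Jia, Z. Peng, A new insight on augmented Lagrangian method with applications in machine learning, arXiv:2108.11125.
\bibitem{BM} M. Bayati, A. Montanari, The LASSO risk for Gaussian matrices, IEEE Trans. Inform. Theory 58 (2012).
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT (2020).
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, COLT (2020).
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011).
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012).
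\bibitem{Cover} T. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965).
\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.
\bibitem{DPS} C. Domingo-Enrich, F. Pedregosa, D. Scieur, Average-case acceleration for bilinear games and normal matrices, ICLR (2021).
\bibitem{Edel} A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988).
\bibitem{GL} R. Gill, B. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995).
\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317 (1988).
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).
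\bibitem{HY} B. He, X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci. 5 (2012).
\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).
\bibitem{LY} H. Lu, J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.
\bibitem{Muir} R. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.
\bibitem{Nem} A. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).
\bibitem{PR} J. Park, E. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML (2022).
\bibitem{PS} F. Pedregosa, D. Scieur, Acceleration through spectral density estimation, ICML (2020).
\bibitem{Todd} M. Todd, Probabilistic models for linear programming, Math. Oper. Res. 16 (1991).
\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
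\bibitem{Xiong} Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728.
\bibitem{XF} Z. Xiong, R. Freund, Level-set geometry and the theoretical performance of PDHG for conic linear optimization, arXiv:2609.19097.
\end{thebibliography}

\end{document}
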